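# A Short Proof of Sharp Convergence Rates for Forward Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward regression builds a linear model one covariate at a time, and stops when no further covariate lowers the loss by more than a threshold. Kozbur (2017) bounded its prediction error and its number of false selections using only the minimum sparse eigenvalue $\varphi$ of the Gram matrix. This paper gives a short, self-contained proof of that theorem. The selections are counted by expanding two squares and evaluating one integral. The argument also allows a smaller threshold, and it improves the bound on false selections from about $(1+229\varphi^{-5})s_0$ to $(1+8\varphi^{-1})s_0$, where $s_0$ is the true sparsity.

**Keywords:** forward regression, sparse eigenvalues, model selection, greedy algorithms.

## 1. Introduction

Forward regression repeatedly enlarges a working model by the covariate that most improves the least squares fit. A covariate that enters by mistake is never removed, so the main task in analyzing the procedure is to limit the number of mistakes. This paper gives an elementary way to do so in high-dimensional sparse linear models.

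Several early analyses restrict the coefficients or the design. Wang [10] uses a $\beta$-min condition, while Tropp [9] and Zhang [11] use irrepresentability conditions. Das and Kempe [4] compare the greedy fit with the best fit of a given size. Kozbur [6] showed that a lower bound on sparse eigenvalues suffices for forward regression to select $O(s_0)$ covariates and attain the Lasso rate. That result, later incorporated into [7], is the theorem reproved here. The proof in [6] orthogonalizes the selected covariates, splits the false ones into two classes, tracks their average correlations, and applies Grothendieck's inequality. It also uses a lemma from [4].

The closest other work concerns a related method, orthogonal matching pursuit. Zhang [12] bounds the number of steps it needs by a multiple of $s_0\varphi^{-1}\log(20\varphi_{\max}/\varphi)$, where $\varphi_{\max}$ is the maximum $s_0$-sparse eigenvalue. The proof is a nested induction over dyadic blocks of coefficients. Cohen, Dahmen and DeVore [3] simplify it under a two-sided restricted isometry condition. These results do not yield the theorem of [6], whose hypotheses allow $\varphi_{\max}$ to be of order $s_0$, as happens when all pairwise correlations equal $1/2$. The version requiring only a lower eigenvalue bound loses a factor $\log s_0$; see [5, Remark 1.11].

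The idea of the present proof is as follows. Call the decrease in loss at a step its *gain*. Once some gain is at most $\lambda^2$, little loss is left to remove, and this limits the sum of all gains that are at most $\lambda^2$. The resulting inequality holds for every $\lambda$. When it is integrated against $2\lambda^{-3}d\lambda$, each step contributes exactly $1$ to the left side. Each true coefficient, whatever its size, contributes at most $4/\varphi$ to the right side.

The ingredients that concern a single working model are known, and are rederived below. Step 1 is the usual argument for the Dantzig selector [1, 2]. The expansions in Step 2 appear in the proofs of Lemmas A.2 and A.3 of [12], the latter following Shalev-Shwartz, Srebro and Zhang [8]. Integration over levels is a standard device in analysis. The contribution here is to keep the bound in Step 2 as a sum over coordinates and to count the steps by integrating it.

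## 2. Framework

The setting is that of [6]. Observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, satisfy
$$y_i=x_i'\theta_0+\varepsilon_i .$$
Write $\mathbb E_n$ for the average over $i$. The covariates are scaled so that $\mathbb E_n[x_{ij}^2]=1$ for all $j$. They need not be centered. Let $S_0=\operatorname{supp}(\theta_0)$ and $s_0=|S_0|$.

For $\theta\in\mathbb R^p$ and $S\subseteq\{1,\dots,p\}$, put
$$\ell(\theta)=\mathbb E_n[(y_i-x_i'\theta)^2],\qquad \ell(S)=\min_{\operatorname{supp}(\theta)\subseteq S}\ell(\theta),\qquad \Delta_j\ell(S)=\ell(S\cup\{j\})-\ell(S).$$
The procedure depends on a threshold $t\ge0$.

> **Algorithm 1: Forward Regression**
>
> **Start** from $\hat S=\emptyset$.
>
> **While** $\max_j\{-\Delta_j\ell(\hat S)\}>t$, add to $\hat S$ any index attaining the maximum.
>
> **Return** $\hat S$, its size $\hat s$, and a minimizer $\hat\theta$ of $\ell(\theta)$ subject to $\operatorname{supp}(\theta)\subseteq\hat S$.

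## 3. Analysis of Forward Regression

Let $G=\mathbb E_n[x_ix_i']$, and define
$$\varphi_{\min}(s)=\min_{1\le |S|\le s}\lambda_{\min}(G_{S,S}),\qquad \eta=\|\mathbb E_n[x_i\varepsilon_i]\|_\infty ,$$
with $\varphi_{\min}(0)=1$. The function $\varphi_{\min}$ is nonincreasing, and it is at most $1$ because $G$ has unit diagonal. A bound involving the reciprocal of a zero eigenvalue is read as vacuous.

**Theorem 1.** *For any data and any $t\ge 0$, Algorithm 1 has the following properties.*

*(i) The prediction error satisfies*
$$\mathbb E_n[(x_i'\theta_0-x_i'\hat\theta)^2]^{1/2}\le \sqrt{\hat s+s_0}\;\varphi_{\min}(\hat s+s_0)^{-1/2}\,(\eta+t^{1/2}).$$

*(ii) If $m$ is an integer with $0\le m\le|\hat S\setminus S_0|$ and $t\ge 2\eta^2\varphi_{\min}(m+s_0)^{-1}$, then*
$$m\le\big(1+8\,\varphi_{\min}(m+s_0)^{-1}\big)\,s_0 .$$

Theorem 1 of [6] asserts (i) with the right side
$$\mathscr C_1=\sqrt{\hat s+s_0}\;\varphi_{\min}(\hat s+s_0)^{-1}(2\eta+t^{1/2}).$$
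It asserts (ii) under the hypothesis $t^{1/2}\ge2\eta\,\varphi_{\min}(m+s_0)^{-1}$, with the right side
$$\mathscr C_2(m)\,s_0=\big(1+72\times1.783^2\,\varphi_{\min}(m+s_0)^{-5}\big)s_0 .$$
Since $\varphi_{\min}\le1$, that hypothesis implies the one in (ii), and both right sides are at least as large as those above. The theorem of [6] therefore follows in full.

The asymptotic results of [6] follow as well. They concern a sequence of datasets in which all quantities may depend on $n$, under the following conditions.

**Condition 1** [*Sparsity*]. $s_0/n\to0$.

**Condition 2** [*Design*]. For some positive integers $K_n$ with $s_0/K_n\to0$ and some constant $C$, the bound $\varphi_{\min}(K_n)^{-1}\le C$ holds with probability tending to one.

**Condition 3** [*Threshold*]. $t=O(\log p/n)$, and $t^{1/2}\ge2\eta\,\varphi_{\min}(K_n)^{-1}$ with probability tending to one.

**Theorem 2.** *Under Conditions 1–3, with probability tending to one,*
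$$\hat s=O(s_0)\qquad\text{and}\qquad \mathbb E_n[(x_i'\theta_0-x_i'\hat\theta)^2]^{1/2}=O\big(\sqrt{s_0\log p/n}\big).$$

**Theorem 3.** *Under Conditions 1–3, with probability tending to one,*
$$\|\hat\theta-\theta_0\|_2=O\big(\sqrt{s_0\log p/n}\big)\qquad\text{and}\qquad\|\hat\theta-\theta_0\|_1=O\big(s_0\sqrt{\log p/n}\big).$$

## 4. Proof of Theorem 1

There are three steps. Step 1 proves (i). Step 2 compares the loss of a working model with $\ell(\theta_0)$. Step 3 counts the selections and proves (ii).

Give $\mathbb R^n$ the inner product $\langle a,b\rangle=\mathbb E_n[a_ib_i]$, with norm $\|\cdot\|$. The columns $X_j$ of the design matrix $X$ are then unit vectors. For a model $S$ with least squares coefficient vector $\hat\theta_S\in\mathbb R^p$, write
$$\delta=\theta_0-\hat\theta_S,\qquad r=y-X\hat\theta_S=\varepsilon+X\delta .$$
The vector $\delta$ is supported on $S\cup S_0$ and agrees with $\theta_0$ outside $S$. The residual $r$ is orthogonal to $X_j$ for every $j\in S$.

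### Step 1

For any $S$ and $j$,
$$\ell(S\cup\{j\})\le\|r-\langle r,X_j\rangle X_j\|^2=\ell(S)-\langle r,X_j\rangle^2,$$
which says that
$$\langle r,X_j\rangle^2\le-\Delta_j\ell(S).\tag{4.1}$$
Take $S=\hat S$ and $\hat\theta_S=\hat\theta$. The stopping rule and (4.1) give $|\langle r,X_j\rangle|\le t^{1/2}$ for all $j$. Hence
$$\|X\delta\|^2=\langle r-\varepsilon,X\delta\rangle\le(t^{1/2}+\eta)\|\delta\|_1 .$$
Since $\delta$ has at most $\hat s+s_0$ nonzero entries,
$$\|\delta\|_1\le\sqrt{\hat s+s_0}\,\|\delta\|_2\le\sqrt{\hat s+s_0}\;\varphi_{\min}(\hat s+s_0)^{-1/2}\|X\delta\| .\tag{4.2}$$
The last two displays prove (i).

### Step 2

Fix $m$ as in (ii) and put $\varphi=\varphi_{\min}(m+s_0)$. There is nothing to prove unless $m\ge1$ and $\varphi>0$. Let $S$ be any model with $|S\cup S_0|\le m+s_0$, so that $\|X\delta\|^2\ge\varphi\sum_j\delta_j^2$.

Expanding $\ell(S)=\|\varepsilon+X\delta\|^2$ gives
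$$\ell(\theta_0)-\ell(S)=-2\langle\varepsilon,X\delta\rangle-\|X\delta\|^2\le\sum_{j\in S\cup S_0}\big(2\eta|\delta_j|-\varphi\delta_j^2\big)\le\frac{(m+s_0)\,t}{2},\tag{4.3}$$
because each summand is at most $\eta^2/\varphi\le t/2$.

Now suppose that $\lambda>0$ and $-\Delta_j\ell(S)\le\lambda^2$ for all $j$. Then $|\langle r,X_j\rangle|\le\lambda$ for all $j$ by (4.1), and $\langle r,X_j\rangle=0$ for $j\in S$. Expanding $\ell(\theta_0)=\|r-X\delta\|^2$ gives
$$\ell(S)-\ell(\theta_0)=2\langle r,X\delta\rangle-\|X\delta\|^2\le\sum_{j\in S_0\setminus S}\big(2\lambda|\theta_{0j}|-\varphi\theta_{0j}^2\big)\le F(\lambda),\tag{4.4}$$
where, with $z_+=\max(z,0)$,
$$F(\lambda)=\sum_{j\in S_0}\big(2\lambda|\theta_{0j}|-\varphi\theta_{0j}^2\big)_+ .$$

### Step 3

Let $T_k$ be the working model after $k$ selections. Let $N\ge m$ be the step at which the $m$th covariate outside $S_0$ enters. Step 2 applies to each of $T_0,\dots,T_N$. For $1\le k\le N$, the gain at step $k$ is
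$$g_k=\ell(T_{k-1})-\ell(T_k)=\max_j\{-\Delta_j\ell(T_{k-1})\}.$$
Put $\tau=\min_{k\le N}g_k>t$ and $D=(\ell(\theta_0)-\ell(T_N))_+$.

For every $\lambda>0$,
$$\sum_{k=1}^N g_k\,\mathbf 1\{g_k\le\lambda^2\}\le F(\lambda)+D.\tag{4.5}$$
This is trivial if every gain exceeds $\lambda^2$. Otherwise let $k$ be the first index with $g_k\le\lambda^2$. The left side is at most
$$g_k+\dots+g_N=\ell(T_{k-1})-\ell(T_N)\le\ell(T_{k-1})-\ell(\theta_0)+D,$$
and (4.4) applies with $S=T_{k-1}$.

Multiply (4.5) by $2\lambda^{-3}$ and integrate over $\lambda\ge\sqrt\tau$. The $k$th term on the left contributes
$$g_k\int_{\sqrt{g_k}}^\infty\frac{2\,d\lambda}{\lambda^3}=1 .$$
A term of $F$ with $a=|\theta_{0j}|>0$ contributes at most
$$\int_{\varphi a/2}^\infty(2\lambda a-\varphi a^2)\,\frac{2\,d\lambda}{\lambda^3}=\frac8\varphi-\frac4\varphi=\frac4\varphi .$$
The constant $D$ contributes $D/\tau$. Therefore
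$$N\le\frac{4s_0}{\varphi}+\frac D\tau .\tag{4.6}$$
By (4.3) and $\tau>t$, the last term is at most $(m+s_0)/2$. Since $m\le N$, it follows that $m\le(1+8/\varphi)s_0$. This proves (ii). $\qquad\blacksquare$

**Remark.** The derivation of (4.6) needs only that the gains are positive and that $g_k\ge\max_j\langle r,X_j\rangle^2$, where $r$ is the residual of $T_{k-1}$. By (4.1), the second property also holds for orthogonal matching pursuit, which selects the index maximizing $|\langle r,X_j\rangle|$. If either method is run for $N$ steps without a threshold, then
$$N>4s_0/\varphi_{\min}(N+s_0)\quad\Longrightarrow\quad\ell(T_N)\le\ell(\theta_0).$$
Indeed, if some gain is zero, the residual is orthogonal to every covariate and the loss is already minimal. Otherwise (4.6) holds with $\varphi=\varphi_{\min}(N+s_0)$ and forces $D>0$. So for least squares with normalized covariates, the logarithmic factor in [12, Theorem 2.1], conjectured there to be necessary, can be removed.

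## 5. Proof of Theorems 2 and 3

Work on the event where the inequalities in Conditions 2 and 3 hold, and take $n$ large enough that $K_n>(3+8C)s_0$. Set $m=\min\{|\hat S\setminus S_0|,\,K_n-s_0\}$. Then $\varphi_{\min}(m+s_0)\ge\varphi_{\min}(K_n)$, so Theorem 1(ii) applies and gives
$$m\le(1+8C)s_0<K_n-s_0 .$$
Hence $m=|\hat S\setminus S_0|$. It follows that $\hat s\le(2+8C)s_0$ and $\hat s+s_0\le K_n$.

Condition 3 implies $\eta\le t^{1/2}$. By Theorem 1(i), the prediction error norm is at most $2\sqrt{C(3+8C)s_0t}$, which proves Theorem 2. Substituting this bound into (4.2) proves Theorem 3. $\qquad\blacksquare$

## 6. Conclusion

This paper gave an elementary proof of the bounds in [6] on the prediction error and the model size of forward regression. The number of selections is controlled by bounding the sum of the small gains at each level and integrating over levels. The resulting bound is linear in the inverse of the minimum sparse eigenvalue, and it holds under a weaker condition on the threshold.
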